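\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ve}{\varepsilon}
\newcommand{\Td}{\mathbb T^d}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}

\title{Regularity up to the final time via direct comparison\\ for congestion-penalized Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a first-order variational Mean Field Game on the torus, with quadratic kinetic energy, a $C^{1,1}$ final cost, and a convex, superlinear congestion penalization $G$ satisfying a doubling condition. Prosinski and Santambrogio proved by duality that, for a minimizer $m$ of finite cost, a function $J(m)$ tied to the convexity of $G$ belongs to $H^1_{loc}((0,T]\times\Td)$. We give a short proof which uses neither duality nor optimal transport. The final time is handled by a minimum principle: a suitably weighted potential energy is smallest at $t=T$. Under the same assumptions, the proof gives the slightly stronger conclusion $tJ(m)\in H^1((0,T)\times\Td)$.
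\end{abstract}

\section{Introduction}

Mean Field Games (MFG), which go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, describe the equilibria of a continuum of agents who interact through their distribution. When the motion is deterministic and agents pay for the density at their own position, equilibria can be found by solving a convex minimization problem (see \cite{Car} and the survey \cite{BCS}). On the torus, this problem reads
$$\min\left\{\int_0^T\!\!\int_{\Td}\Big(\frac12 m|v|^2+G(m)\Big)dxdt+\int_{\Td}\Psi\,dm_T\;:\;\begin{array}{l}\partial_tm+\nabla\cdot(mv)=0,\\ m_0=\overline{m_0}\end{array}\right\}.$$

Suppose that the minimum is finite, that $\Psi\in C^{1,1}$, and that $G$ is convex, superlinear and satisfies the doubling condition (Hpol) recalled below. The main theorem of Prosinski and Santambrogio \cite{PS} states that $J(m)\in H^1_{loc}((0,T]\times\Td)$, where $J$ is any function quantifying the convexity of $G$ as in \eqref{QP}. For instance, $J(m)=m$ if $G(m)=m^2/2$. The delicate point is the time derivative near $t=T$. The purpose of this paper is to give a simpler proof of this theorem. We obtain it in the form $tJ(m)\in H^1((0,T)\times\Td)$ (Theorem \ref{main}).

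The proof in \cite{PS} follows the method of regularity via duality, which originates in \cite{Br} and was brought to MFG in \cite{CMS} (see also \cite{San}). Besides a duality theorem, it needs the description of absolutely continuous curves in the Wasserstein space, a conservation law for the energy, and a transversality inequality at $t=T$, proved with optimal transport plans. The last two serve to show that the first-order term vanishes in an expansion of the cost. To our knowledge, this has remained the only proof of the statement in its full generality. Graber and M\'esz\'aros \cite{GM} treat more general Hamiltonians and reach both $t=0$ and $t=T$, but for power-like couplings and regular initial data, and their bound on the time derivative is in $L^1$. The $L^2$ bounds on time derivatives obtained in \cite{GMST} for the planning problem are local in $(0,T)$. Both works rely on duality.

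None of the four ingredients just listed is needed here. We perturb the minimizer in two opposite directions and use the average of the two perturbations as a competitor. First-order terms then cancel by symmetry, except in a thin layer around $t=T$. This layer is controlled by our main new observation, Lemma \ref{minprinciple}: with $G$ normalized by adding a constant and $\kappa$ large, the function
$$t\mapsto e^{-\kappa t}\int_{\Td}\Big(G(m_t)-\frac12|\nabla\Psi|^2m_t\Big)dx$$
is smallest at $t=T$. Indeed, if its minimum were attained earlier, it would be cheaper to follow the flow of $-\nabla\Psi$ from that moment on.

Several ideas are borrowed. From \cite{PS} we keep the use of shifts in space and reparametrizations in time, and the prolongation of $m$ beyond $T$ in the direction $-\nabla\Psi$, with (Hpol) controlling the resulting congestion. Estimating difference quotients of a minimizer through uniform convexity is a classical variational form of Nirenberg's method (see, for instance, \cite{Sav}). Pairs of opposite translations appear in \cite{GMST}, and derivatives weighted by $t$ appear for kinetic MFG in \cite{GPM}. Finally, Lavenant and Santambrogio \cite{LS} obtain, by time discretization and flow interchange, a Neumann-type inequality for $\int m_t^q\,dx$ at $t=T$ which is similar in spirit to Lemma \ref{minprinciple}. We use no result from these papers.

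Section \ref{SecMod} sets up the problem and states the two textbook facts that we quote. Section \ref{SecPrel} contains the convexity inequality, which is applied to the space derivatives in Section \ref{SecSpace} and to the time derivative in Section \ref{SecTime}.

\section{Mean Field Games modelling: the variational problem}\label{SecMod}

Let $\Td=\R^d/\mathbb Z^d$ and $Q=(0,T)\times\Td$. The data are a probability measure $\overline{m_0}$ on $\Td$, a final cost $\Psi\in C^{1,1}(\Td)$, and a continuous convex function $G:[0,\infty)\to\R$. In the game, $G'(m)$ is the price paid per unit time for staying where the density is $m$. We write $L$ for the Lipschitz constant of $\nabla\Psi$, and we always assume
\begin{description}
\item[(Hsuper) --] $G(r)/r\to+\infty$ as $r\to\infty$.
\end{description}

The admissible class $\Hc$ consists of the measurable pairs $(m,v)$ on $Q$ such that $m(t,\cdot)$ is a probability density for a.e.\ $t$, $mv\in L^1(Q;\R^d)$, and $\partial_tm+\nabla\cdot(mv)=0$ holds weakly with initial datum $\overline{m_0}$. The first fact we quote (\cite[Lemma 8.1.2]{AGS}) is that $m$ is then represented by a weakly continuous curve $(m_t)_{t\in[0,T]}$ of probability measures, with $m_0=\overline{m_0}$ and
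\begin{equation}\label{CE}
\int_{\Td}\phi(t_2,\cdot)\,dm_{t_2}-\int_{\Td}\phi(t_1,\cdot)\,dm_{t_1}=\int_{t_1}^{t_2}\!\!\int_{\Td}(\partial_t\phi+v\cdot\nabla\phi)\,m\,dxdt
\end{equation}
for all $0\le t_1\le t_2\le T$ and $\phi\in C^1([0,T]\times\Td)$. In particular, solutions on consecutive time intervals can be concatenated if they agree at the junction. The cost of $(m,v)\in\Hc$ is
$$\B(m,v):=\int_Q\Big(\frac12m|v|^2+G(m)\Big)dxdt+\int_{\Td}\Psi\,dm_T.$$
From now on, $(m,v)$ denotes a minimizer of $\B$ in $\Hc$, with $\B(m,v)<+\infty$.

The second fact (\cite[Proposition 7.7]{OTAM}) is that, for $G$ continuous, convex and superlinear, the functional
$$\G(\rho):=\begin{cases}\int_{\Td}G(\rho(x))\,dx&\text{if $\rho$ is absolutely continuous,}\\+\infty&\text{otherwise,}\end{cases}$$
is lower semicontinuous for the weak convergence of probability measures.

\section{Preliminary results on convexity}\label{SecPrel}

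As in \cite{PS}, let $J,J_*$ be real functions and $c>0$ a constant such that
\begin{equation}\label{QP}
G(r)+G^*(p)\ge rp+c\,|J(r)-J_*(p)|^2\qquad\text{for all }r\ge0,\ p\in\R.
\end{equation}
Here $G^*$ is the Legendre transform of $G$, extended to $r<0$ in any convex way. The standard examples are $J(r)=r^{q/2}$ for $G(r)=r^q/q$ with $q>1$, and $J(r)=\sqrt r$ for $G(r)=r\log r-r$.

By (Hsuper), $G$ is bounded from below. Adding a positive constant to it does not change the minimizers, and preserves (Hsuper), \eqref{QP} and the assumption (Hpol) of Section \ref{SecTime}. Hence we may and do suppose that
\begin{equation}\label{norm}
G\ge1+\|\nabla\Psi\|_\infty^2.
\end{equation}

\begin{lemma}\label{compare}
We have $J(m)\in L^2(Q)$. Moreover, any two pairs $(m^\pm,v^\pm)\in\Hc$ of finite cost satisfy
$$\frac c2\,\|J(m^+)-J(m^-)\|_{L^2(Q)}^2\le\B(m^+,v^+)+\B(m^-,v^-)-2\B(m,v).$$
\end{lemma}

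\begin{proof}
Given distinct $r,r'\ge0$, let $p$ be a subgradient of $G$ at $z=(r+r')/2>0$, so that $G^*(p)=pz-G(z)$. Summing \eqref{QP} at $(r,p)$ and at $(r',p)$, and using $\alpha^2+\beta^2\ge\frac12(\alpha-\beta)^2$, we find
\begin{equation}\label{mid}
\frac c2\,|J(r)-J(r')|^2\le G(r)+G(r')-2G\Big(\frac{r+r'}2\Big).
\end{equation}
Thus $J$ is continuous on $[0,\infty)$ and $\frac c2|J(r)-J(0)|^2\le G(r)+G(0)$, which gives $J(m)\in L^2(Q)$.

Now define $\mu=\frac12(m^++m^-)$ and $\mu w=\frac12(m^+v^++m^-v^-)$, with $w=0$ where $\mu=0$. Then $(\mu,w)\in\Hc$, and $2\mu|w|^2\le m^+|v^+|^2+m^-|v^-|^2$ by the Cauchy--Schwarz inequality. Since the final cost is linear, minimality and \eqref{mid} yield
$$2\B(m,v)\le2\B(\mu,w)\le\B(m^+,v^+)+\B(m^-,v^-)-\frac c2\|J(m^+)-J(m^-)\|_{L^2(Q)}^2.$$
This is the required inequality.
\end{proof}

\section{Space regularity}\label{SecSpace}

The competitors in this section are obtained by adding a constant to the velocity of all the agents.

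\begin{proposition}\label{space}
If $\Psi\in C^{1,1}$, and (Hsuper) and \eqref{QP} hold, then $t\,\nabla(J(m))\in L^2(Q)$.
\end{proposition}

\begin{proof}
For $\delta\in\R^d$, set
$$m^\delta(t,x):=m(t,x+t\delta),\qquad v^\delta(t,x):=v(t,x+t\delta)-\delta.$$
Testing \eqref{CE} with $\phi(t,x-t\delta)$ shows that $(m^\delta,v^\delta)\in\Hc$. The congestion cost does not depend on $\delta$, and $|v-\delta|^2+|v+\delta|^2-2|v|^2=2|\delta|^2$. Hence Lemma \ref{compare} gives
\begin{align*}
\frac c2\|J(m^\delta)-J(m^{-\delta})\|^2_{L^2(Q)}
&\le T|\delta|^2+\int_{\Td}\big(\Psi(\cdot-T\delta)+\Psi(\cdot+T\delta)-2\Psi\big)\,dm_T\\
&\le(T+LT^2)|\delta|^2.
\end{align*}
Take $\delta=\ve e_i$. The quotients $(J(m^\delta)-J(m^{-\delta}))/(2\ve)$ are bounded in $L^2(Q)$, and they converge in distributions to $t\,\partial_{x_i}(J(m))$ as $\ve\to0$. The limit therefore belongs to $L^2(Q)$.
\end{proof}

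\section{Time regularity}\label{SecTime}

We now want to compare $m_{(1+\ve)t}$ with $m_{(1-\ve)t}$, which requires a prolongation of $m$ beyond $T$. The right one is found by completing a square. Define
$$\F(\rho):=\G(\rho)-\frac12\int_{\Td}|\nabla\Psi|^2\,d\rho.$$
This functional is weakly lower semicontinuous on probability measures, and \eqref{norm} gives $1\le\G\le2\F$. Taking $\phi=\Psi$ in \eqref{CE}, we can write the cost of any $(\mu,w)\in\Hc$ as
\begin{equation}\label{square}
\B(\mu,w)=\int_{\Td}\Psi\,d\overline{m_0}+\int_0^T\left(\frac12\int_{\Td}|w_t+\nabla\Psi|^2\,d\mu_t+\F(\mu_t)\right)dt.
\end{equation}
Let $X_s$ be the flow of the Lipschitz field $-\nabla\Psi$. For any probability measure $\rho$, the curve $s\mapsto(X_s)_\#\rho$ solves the continuity equation with velocity $-\nabla\Psi$, so the square in \eqref{square} vanishes along it. To control $\F$ along this curve we use the last assumption of \cite{PS}:
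\begin{description}
\item[(Hpol) --] for some $C_0,a_0>0$, we have $G((1+a)r)\le(1+C_0a)G(r)+C_0$ whenever $r>0$ and $0<a<a_0$.
\end{description}
It is in force in the rest of the paper, together with (Hsuper) and $\Psi\in C^{1,1}$.

\begin{lemma}\label{flow}
There is $\kappa>0$ such that $\F((X_s)_\#\rho)<e^{\kappa s}\F(\rho)$ for all $s>0$ and all probability measures $\rho$ with $\F(\rho)<+\infty$.
\end{lemma}

\begin{proof}
Fix $a\in(0,a_0)$. By (Hpol) and $G\ge1$, for $K$ large the inequality
$$G(\theta r)\le(1+K|\theta-1|)\,G(r)\qquad\text{for all }r\ge0$$
holds at $\theta=0$, $1$ and $1+a$. By convexity in $\theta$, it holds for all $\theta\in[0,1+a]$.

The map $X_s$ and its inverse are $e^{Ls}$-Lipschitz, so $j_s:=|\det DX_s|$ lies a.e.\ between $e^{-dLs}$ and $e^{dLs}$. The density of $(X_s)_\#\rho$ is $(\rho/j_s)\circ X_s^{-1}$. Therefore, for $0<s\le s_0$,
$$\G((X_s)_\#\rho)=\int_{\Td}G(\rho/j_s)\,j_s\,dx\le(1+Cs)\,\G(\rho),$$
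with $s_0>0$ and $C$ independent of $\rho$. The other term of $\F$ changes by at most $Cs$, because $|\nabla\Psi|^2$ is Lipschitz and the flow has bounded speed. As $1\le\G\le2\F$, we get
$$\F((X_s)_\#\rho)\le(1+\kappa s)\F(\rho)<e^{\kappa s}\F(\rho)$$
with $\kappa=4C>0$. Larger values of $s$ follow by iteration, since $X_{s+s'}=X_s\circ X_{s'}$.
\end{proof}

The next lemma is the minimum principle announced in the introduction. It is all we need to know about the minimizer near the final time.

\begin{lemma}\label{minprinciple}
We have $\F(m_T)<+\infty$, and $\F(m_{T-s})\ge e^{-\kappa s}\F(m_T)$ for all $s\in[0,T]$.
\end{lemma}

\begin{proof}
The function $t\mapsto e^{-\kappa t}\F(m_t)$ is lower semicontinuous and integrable on $[0,T]$, so it attains a finite minimum at some time $\tau$. It suffices to show that $\tau=T$. If $\tau<T$, keep $(m,v)$ until time $\tau$ and continue with $\mu_t=(X_{t-\tau})_\#m_\tau$ and velocity $-\nabla\Psi$. For $t\in(\tau,T]$ the square in \eqref{square} vanishes, while Lemma \ref{flow} and the choice of $\tau$ give
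$$\F(\mu_t)<e^{\kappa(t-\tau)}\F(m_\tau)\le\F(m_t).$$
The new pair is admissible and strictly cheaper than $(m,v)$, a contradiction.
\end{proof}

We prolong the minimizer by $m_{T+s}:=(X_s)_\#m_T$ and $v_{T+s}:=-\nabla\Psi$ for $s>0$. By the two lemmas,
\begin{equation}\label{twosides}
\F(m_{T+s})-\F(m_{T-s})\le(e^{\kappa s}-e^{-\kappa s})\,\F(m_T)\le Cs\qquad\text{for }0\le s\le T.
\end{equation}
For $\lambda>0$, the dilations
$$m^{[\lambda]}(t,x):=m(\lambda t,x),\qquad v^{[\lambda]}(t,x):=\lambda v(\lambda t,x)$$
then define a pair in $\Hc$ of finite cost. We call this cost $M(\lambda)$.

\begin{proposition}\label{second}
There is a constant $C$ such that, for $0<\ve\le\frac12$,
$$M(1+\ve)+M(1-\ve)-2M(1)\le C\ve^2.$$
\end{proposition}

\begin{proof}
A change of the time variable in \eqref{square} gives $M(\lambda)=\int\Psi\,d\overline{m_0}+\int_0^{\lambda T}\ell_\lambda(t)\,dt$, where
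\begin{align}
\ell_\lambda(t)&:=\frac1\lambda\left(\frac12\int_{\Td}|\lambda v_t+\nabla\Psi|^2\,dm_t+\F(m_t)\right)\label{l1}\\
&\phantom{:}=\int_{\Td}\Big(\frac\lambda2|v_t|^2+v_t\cdot\nabla\Psi\Big)\,dm_t+\frac1\lambda\,\G(m_t).\label{l2}
\end{align}
So the quantity to be estimated equals
$$\int_0^T(\ell_{1+\ve}+\ell_{1-\ve}-2\ell_1)\,dt+\int_0^{\ve T}\big(\ell_{1+\ve}(T+s)-\ell_{1-\ve}(T-s)\big)\,ds.$$
In the first integral we use \eqref{l2}. The terms which are affine in $\lambda$ cancel, leaving exactly $\frac{2\ve^2}{1-\ve^2}\int_QG(m)\,dxdt$. In the second we use \eqref{l1}. Since $\F\ge0$ and $v_{T+s}=-\nabla\Psi$,
$$\ell_{1+\ve}(T+s)\le\frac{\ve^2}2\|\nabla\Psi\|_\infty^2+\F(m_{T+s}),\qquad\ell_{1-\ve}(T-s)\ge\F(m_{T-s}).$$
By \eqref{twosides}, the second integrand is at most $C\ve$, on an interval of length $\ve T$.
\end{proof}

We arrive at the theorem of \cite{PS}, with an explicit weight at $t=0$.

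\begin{theorem}\label{main}
Let $\Psi\in C^{1,1}(\Td)$, let $G$ be continuous and convex and satisfy (Hsuper) and (Hpol), and let $J$ satisfy \eqref{QP}. If $(m,v)$ is a minimizer of $\B$ in $\Hc$ with finite cost, then $tJ(m)\in H^1((0,T)\times\Td)$. In particular,
$$J(m)\in H^1_{loc}((0,T]\times\Td).$$
\end{theorem}

\begin{proof}
By Lemma \ref{compare} and Proposition \ref{second}, the quotients
$$q_\ve:=\frac{J(m^{[1+\ve]})-J(m^{[1-\ve]})}{2\ve}$$
are bounded in $L^2(Q)$. For $\phi\in C^\infty_c(Q)$, extended by zero, and $\lambda$ close to $1$, we have
$$\int_QJ(m^{[\lambda]})\,\phi\,dxdt=\int_QJ(m)\,\frac1\lambda\,\phi\Big(\frac t\lambda,x\Big)\,dxdt.$$
The derivative of the right-hand side at $\lambda=1$ is $-\int_QJ(m)\,\partial_t(t\phi)\,dxdt$. Thus $q_\ve\to t\,\partial_t(J(m))$ in distributions, and this limit belongs to $L^2(Q)$. So do $J(m)$ and $t\,\nabla(J(m))$, by Lemma \ref{compare} and Proposition \ref{space}. Hence $tJ(m)\in H^1(Q)$.
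\end{proof}

\begin{remark}
Condition \eqref{QP} was used only to derive \eqref{mid}. Theorem \ref{main} therefore holds, under the same assumptions on $G$, $\Psi$ and $(m,v)$, for every $J$ satisfying this midpoint inequality, which involves neither $G^*$ nor $J_*$.
\end{remark}

\end{document}
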